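# Loss and recovery of V-cycle optimality for multilevel DCT-III matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Galerkin multigrid with the usual cutting operator for positive definite $d$-level DCT-III matrices, $d\ge2$, of size $m$ in each direction. The symbol is a nonnegative trigonometric polynomial that vanishes at a point with a coordinate equal to $\pi$. We prove that, with strictly damped Richardson or Gauss–Seidel smoothing, no projector polynomials of bounded degree and no fixed cycle index give an optimal method. For a single isotropic zero of order $2q$ at $(\pi,\dots,\pi)$, tensor products of the unilevel projectors and Richardson smoothing, the two-grid method is optimal, while the V-cycle needs $\Theta(m^{2q(d-1)/(q+d-1)})$ iterations in the worst case. The exact order is also found for the W-cycle, for zeros at the other nonzero corners of $[0,\pi]^d$, and with Tikhonov regularization. For these corner zeros, a change of signs in the cutting operator preserves the algebra and makes the V-cycle optimal.

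## 1. Introduction

Matrices of the DCT-III algebra arise when a symmetric convolution is combined with reflecting boundary conditions [12]. In restoration problems their symbol typically vanishes at the highest frequency, which is $\pi$ for signals and $(\pi,\pi)$ for images. A multigrid method for this algebra was introduced in [6], where its two-grid version is analyzed, and it was proposed as a linear-cost solver for image restoration in [5]. The relevant notion of efficiency is the following.

**Definition 1.1** (cf. [14])**.** An iterative method for a sequence of linear systems is *optimal* if

1. one iteration costs at most a constant times a product by the coefficient matrix;
2. a prescribed reduction of any initial error takes a number of iterations bounded independently of the size.

Tablino Possio [14] proved that the unilevel V-cycle is optimal for a zero at $0$ or at $\pi$. The second case has a feature that is absent for circulant and $\tau$ matrices. The cutting operator multiplies the frequency $x$ by $\cos(x/2)$, so that a zero at $\pi$ reappears at the origin with its order increased by two. In one variable this is remedied by a projector of higher degree. For a zero at $(\pi,\pi)$, [14, Table 3] reports at most seven V-cycles up to size $512^2$, and no theorem is given.

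We ask whether the projector can still compensate for the cutting operator in several variables. The factor is now $\prod_i\cos(x_i/2)$, which vanishes on whole faces of $[0,\pi]^d$, and the answer turns out to be negative. Let the symbol be comparable to $\mu+|x-x^0|^{2q}$, where $x^0\in\{0,\pi\}^d$ has $k\ge1$ coordinates equal to $\pi$ and $\mu\in[0,1]$ is a Tikhonov parameter. Let $\gamma$ be the cycle index, let the coarsest grid have bounded size, and put

$$
\kappa=\frac{4q\ell}{2q+2\ell+\log_2\gamma},\qquad \ell=\min\{k,d-1\}.\tag{1.1}
$$

For $d\ge2$ and large $m$ we prove the following.

- For all projector polynomials of degree at most $N$, halving the error takes at least $c\min\{(m/N)^\kappa,1/\mu\}$ cycles in the worst case. This holds for a bounded number of smoothing steps that are admissible in the sense of Definition 2.1 (Theorem 4.2).
- For tensor products of the projectors of [14], Richardson smoothing and $\gamma\le4^q$, the order $\min\{m^\kappa,1/\mu\}$ is exact. The corresponding two-grid method is optimal (Theorem 5.3).
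- With an alternating cutting operator and Richardson smoothing, the coarse matrices remain in the DCT-III algebra and the V-cycle is optimal, uniformly in $\mu$ (Theorem 6.2).

For the symbol $4+2\cos x_1+2\cos x_2$, the tensor product method thus needs $\Theta(m)$ V-cycles or $\Theta(m^{4/5})$ W-cycles. The unilevel theorems of [14] are not affected. Small iteration counts remain possible for particular right-hand sides, but they cannot hold for all of them.

The closest positive results concern other algebras. V-cycle optimality for circulant and $\tau$ matrices is proved in [2] and, in several variables, in [1]. For circulants it includes zeros at $(\pi,\dots,\pi)$, see [8, §4], and wider families of projectors are treated in [7]. The passage from two grids to the V-cycle is studied in general in [11]. We know of no earlier lower bound or exact rate for the multilevel DCT-III cycle, and these are the main contributions here. Our upper bounds build on [3, 10, 13]. The remedy in §6 adapts the sign changes used for Toeplitz matrices in [4, 9].

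In §2 we collect three estimates for a general Galerkin cycle, and in §3 we describe the method for DCT-III matrices. The lower bound is proved in §4 and its sharpness in §5. The alternating cutting operator is analyzed in §6, and §7 discusses costs and conclusions.

## 2. Two-grid and multigrid methods

Let $A=A_0$ be real, symmetric and positive definite. Let $P_0,\dots,P_{L-1}$ be the projectors and $A_{s+1}=P_sA_sP_s^T$. We do not require full rank, since the coarse systems are always consistent. A *call* at level $L$ solves $A_L\varphi_L=b_L$ exactly. A call at level $s<L$ updates the iterate $\varphi_s$ as follows:

1. pre-smoothing on $A_s\varphi_s=b_s$;
2. $b_{s+1}=P_s(b_s-A_s\varphi_s)$ and $\varphi_{s+1}=0$;
3. $\gamma$ consecutive calls at level $s+1$;
4. $\varphi_s\leftarrow\varphi_s+P_s^T\varphi_{s+1}$;
5. post-smoothing on $A_s\varphi_s=b_s$.

A *cycle* is a call at level $0$, and it contains $\gamma^s$ calls at level $s$. Its iteration matrix is denoted by $MGM$. The V-cycle is $\gamma=1$, the W-cycle is $\gamma=2$, and the two-grid method (TGM) is $L=1$.

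Put $R_0=I$, $R_s=P_{s-1}\cdots P_0$ and $\langle v,z\rangle_A=v^TAz$. Let $\Pi_s$ be the $A$-orthogonal projection onto the range of $R_s^T$. We follow the whole cycle on the finest grid: during a call at level $s$, the *error* is $v=A^{-1}b_0-\sum_{j\le s}R_j^T\varphi_j$. The residual at level $s$ is then $r=R_sAv$, and the error of the level $s$ system has energy norm $\|\Pi_sv\|_A$.

A step that adds $w$ to $\varphi_s$ replaces $v$ by $v-R_s^Tw$. It decreases $\|v\|_A^2$ by $\delta=2w^Tr-w^TA_sw$, which we call its *gain*. Let $\lambda_s>0$ be an upper bound for $\|A_s\|_2$. A Richardson step $w=\omega r$ with $\omega=\vartheta/\lambda_s$ and $0\le\vartheta\le2$ has gain

$$
\delta=\omega\,r^T(2I-\omega A_s)r\ \ge\ \omega(2-\vartheta)\|r\|_2^2.\tag{2.1}
$$

**Definition 2.1.** A smoothing step at level $s$ is *$\rho$-admissible*, $\rho>0$, if $\lambda_s\|w\|_2^2\le\rho\,\delta$. By *standard smoothing* we mean one Richardson pre-smoothing step with $\omega=\vartheta/\lambda_s$, where $\vartheta\in[0,2]$ is fixed, and one post-smoothing step with $\omega=1/\lambda_s$.

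By (2.1), a Richardson step with $0<\vartheta<2$ is admissible with $\rho=\vartheta/(2-\vartheta)$. The experiments in [14] use standard smoothing with $\vartheta=2$, so we keep track of this endpoint as well.

**Lemma 2.2.** *Let $\|u\|_A=1$ and $R_tAu=0$ for some $1\le t\le L$. Put*

$$
\sigma_s=\|R_sAu\|_2^2/\lambda_s,\qquad \sigma=\sum_{s<t}\gamma^s\sigma_s.
$$

*Suppose that all gains are nonnegative, and that each call at a level $s<t$ makes at most $\nu$ smoothing steps at that level, each satisfying*

$$
|w^TR_sAu|^2\le\rho\,\sigma_s\,\delta.\tag{2.2}
$$

*If the initial error is $u$, the error $v^{(n)}$ after $n$ cycles satisfies $\langle v^{(n)},u\rangle_A\ge1-2\nu\rho\sigma n$. Condition (2.2) holds for every $\rho$-admissible step.*

*Proof.* The last claim follows from the Cauchy–Schwarz inequality. Put $a=\langle v^{(n)},u\rangle_A\in[-1,1]$. The gains of all steps add up to $1-\|v^{(n)}\|_A^2\le1-a^2$. Moreover, $1-a$ is the sum of the numbers $w^TR_sAu$ over all steps, and those with $s\ge t$ vanish. By (2.2) and Cauchy–Schwarz,

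$$
(1-a)^2\le\nu\rho\sigma n\,(1-a^2)\le2\nu\rho\sigma n\,(1-a).\qquad\square
$$

The next lemma is the classical estimate of McCormick [10] and of Ruge and Stüben [13], in the form that we need.

**Lemma 2.3.** *Let all $A_s$ be positive definite and use standard smoothing. Let $K\ge1$, and suppose that for $t\le s<L$*

$$
\lambda_s\|z\|_2^2\le K\|z\|_{A_s}^2\quad\text{whenever }P_sA_sz=0.\tag{2.3}
$$

*Then every call at level $t$ multiplies $\|\Pi_tv\|_A^2$ by at most $1-1/K$.*

*Proof.* We use downward induction on the level, the case of level $L$ being trivial. Pre-smoothing does not increase the error. Write the level $s$ error after it as $z+y$, with $P_sA_sz=0$ and $y$ in the range of $P_s^T$. The coarse calls turn it into $e=z+\hat y$, where $\hat y$ is in the same range and $\|\hat y\|_{A_s}^2\le(1-1/K)\|y\|_{A_s}^2$.

Since $\|z\|_{A_s}^2=z^TA_se\le\|z\|_2\|A_se\|_2$, condition (2.3) gives $\|A_se\|_2^2/\lambda_s\ge\|z\|_{A_s}^2/K$. By (2.1), post-smoothing gains at least this amount, and the claim follows. $\square$

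In our application $K$ is large on the first coarse levels, and Lemma 2.3 alone does not give the right order. We therefore use it only from an intermediate level $t$ downwards. The rest of the error is charged to the finest smoother, in the spirit of [3].

**Lemma 2.4.** *Assume the hypotheses of Lemma 2.3 for some $1\le t\le L$, and suppose that*

$$
\lambda_0\|z\|_2^2\le K_0\|z\|_A^2\quad\text{whenever }R_tAz=0.
$$

*Let $\rho=1$ if $\gamma=1$. Otherwise assume $\vartheta<2$ and let $\rho=\max\{1,\vartheta/(2-\vartheta)\}$. Then, with $\Gamma=\sum_{s<t}\gamma^s$,*

$$
1-\|MGM\|_A^2\ \ge\ \bigl(1+2K_0+4\rho\Gamma+\gamma^{-t}K\bigr)^{-1}.
$$

*Proof.* Let the initial error have unit $A$-norm, and let $G$ be the total gain of the cycle. One of the $\gamma^t$ calls at level $t$ gains at most $\gamma^{-t}G$. Let $v'$ be the error at the end of that call. Lemma 2.3 gives $\|\Pi_tv'\|_A^2\le K\gamma^{-t}G$.

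Put $z=v'-\Pi_tv'$, so that $R_tAz=0$. Let $v''$ be the error just before the last step of the cycle, which is the post-smoothing at level $0$. By (2.1), $\|Av''\|_2^2\le\lambda_0G$, and hence

$$
|\langle v'',z\rangle_A|\le\|Av''\|_2\|z\|_2\le\sqrt{K_0G}\,\|z\|_A.
$$

The difference $v'-v''$ is the sum of the corrections $R_s^Tw$ made in between. Those with $s\ge t$ are $A$-orthogonal to $z$. There are at most $2\Gamma$ others, and each satisfies $\|R_s^Tw\|_A^2\le\lambda_s\|w\|_2^2\le\rho\delta$. For $\gamma=1$ this is true because they are all post-smoothing steps. Therefore

$$
|\langle v'-v'',z\rangle_A|\le\sqrt{2\rho\Gamma G}\,\|z\|_A.
$$

Since $\|z\|_A^2=\langle v',z\rangle_A$, we get $\|z\|_A^2\le(2K_0+4\rho\Gamma)G$. The claim follows from $1-G\le\|v'\|_A^2=\|\Pi_tv'\|_A^2+\|z\|_A^2$. $\square$

## 3. Multigrid methods for multilevel DCT-III matrices

Let $X_m=\{j\pi/m:0\le j<m\}$. For $x\in X_m$, let $u^{[m]}(x)$ be the unit vector obtained by normalizing $(\cos((j-\frac12)x))_{j=1}^m$. The squared norm of the latter vector is $m$ for $x=0$ and $m/2$ otherwise. We put $u^{[m]}(\pi)=0$, and for $x=(x_1,\dots,x_d)$ we take tensor products. The vectors $u^{[m]}(x)$, $x\in X_m^d$, form an orthonormal basis.

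A *symbol* is a real trigonometric polynomial in $d$ variables that is even in each of them. Its *degree* is the largest of its partial degrees. The DCT-III matrix generated by $f$ is defined by

$$
C_m(f)\,u^{[m]}(x)=f(x)\,u^{[m]}(x),\qquad x\in X_m^d.
$$

It is banded in the multilevel sense.

Let $m=2^Lm_L$, $m_s=m/2^s$ and $u_s=u^{[m_s]}$. Except when we speak of the TGM, we assume that $m_L\le\bar m$ for a fixed $\bar m$. The cutting operator and the projectors of [6, 14] are

$$
(Tv)_j=\frac{v_{2j-1}+v_{2j}}{\sqrt2},\qquad P_s=(T\otimes\cdots\otimes T)\,C_{m_s}(p_s),\tag{3.1}
$$

where the $p_s$ are nonzero symbols.

We write $|x|=\max_i|x_i|$. We denote by $\tau x$ the vector of the distances of $2x_i$ from $2\pi\mathbb Z$. We also put

$$
a_s(x)=|p_s(x)|\prod_{i=1}^d|\cos(x_i/2)|,\qquad W_s(x)=\prod_{j<s}a_j(2^jx),
$$

$$
\Omega_s(y)=\{x\in(-\pi,\pi]^d:\ 2^sx\equiv y\bmod 2\pi\}.
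$$

**Lemma 3.1** (cf. [6])**.** *Let $A=C_m(f)$ and $f_0=f$. Then $A_s=C_{m_s}(f_s)$, and at all grid points*

$$
P_su_s(x)=\pm a_s(x)\,u_{s+1}(\tau x),\qquad R_su_0(x)=\pm W_s(x)\,u_s(\tau^sx).\tag{3.2}
$$

*The coarse symbols are given by*

$$
f_{s+1}(2x)=\sum_{\epsilon\in\{0,1\}^d}(a_s^2f_s)(x+\pi\epsilon),\qquad f_s(y)=\sum_{x\in\Omega_s(y)}(W_s^2f)(x).\tag{3.3}
$$

*Proof.* In one variable,

$$
\cos((2j-\tfrac32)x)+\cos((2j-\tfrac12)x)=2\cos(x/2)\cos((2j-1)x).
$$

The last cosine equals $\pm\cos((j-\frac12)\tau x)$, with a sign independent of $j$. Normalizing and taking tensor products gives the first formula in (3.2). Hence

$$
A_{s+1}=\sum_{x}(a_s^2f_s)(x)\,u_{s+1}(\tau x)\,u_{s+1}(\tau x)^T.
$$

For a coarse grid point $y$, the solutions of $\tau x=y$ in $[0,\pi]^d$ are the $2^d$ points with $x_i\in\{y_i/2,\pi-y_i/2\}$. Those that are not grid points have a coordinate equal to $\pi$, and $a_s$ vanishes there. By evenness this gives the first formula in (3.3). The other two formulas follow by induction. $\square$

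From now on $\lambda_s=\|f_s\|_\infty$. If $f$ and all $p_s$ have degree at most $N$, then (3.3) shows that all $f_s$ have degree at most $2N+1$.

## 4. Loss of optimality for every banded projector

In this section $d\ge2$, and $\ell$ is any integer with $1\le\ell\le d-1$. We consider a symbol $f\ge0$ such that $C_m(f)$ is positive definite, and a point $x^0\in[0,\pi]^d$ with $x^0_1=\dots=x^0_\ell=\pi$. We assume that

$$
\|f\|_\infty\ge c_1>0,\qquad f(x)\le c_2\bigl(\mu+|x-x^0|^{2q}\bigr)\quad\text{on }[0,\pi]^d,\tag{4.1}
$$

where $q\ge1$ is an integer and $\mu\ge0$. Every nonzero, nonnegative symbol that vanishes at $x^0$ satisfies (4.1) with $q=1$ and $\mu=0$. Other zeros are allowed.

The first step is to show that no projector can cancel the zeros of the cutting operator.

**Proposition 4.1.** *Let $f$ and all $p_s$ have degree at most $N$, where $N\ge1$. For $s\ge1$ and $x\in[0,\pi]^d$,*

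$$
(W_s^2f)(x)\le\lambda_s\prod_{i=1}^{\ell}\tfrac12\bigl(3N2^s(\pi-x_i)\bigr)^2.
$$

*Proof.* The function $W_s^2f$ is a trigonometric polynomial of degree at most $(2N+1)(2^s-1)+N\le3N2^s$. All terms in the second sum of (3.3) are nonnegative, so $0\le W_s^2f\le\lambda_s$ everywhere. Moreover, $W_s^2f$ contains the factor $\cos^2(x_i/2)$ for every $i$.

Bernstein's inequality [15] states that $\|\phi'\|_\infty\le n\|\phi\|_\infty$ for a trigonometric polynomial $\phi$ of degree at most $n$. If $\phi$ has a double zero at $\pi$, Taylor's formula then gives $|\phi(x)|\le\frac12n^2(\pi-x)^2\|\phi\|_\infty$. We apply this successively in $x_1,\dots,x_\ell$. $\square$

We now look for a frequency that is close to $x^0$, so that the finest smoother is slow on it. It should be much closer still to the faces $x_i=\pi$, $i\le\ell$, so that the next levels hardly see it. Finally, it should be annihilated before it reaches the remaining levels.

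**Theorem 4.2.** *Assume (4.1), and let $f$ and all $p_s$ have degree at most $N$, with $1\le N\le m$. They may depend on $m$. Let each call make at most $\nu$ smoothing steps at its own level, all $\rho$-admissible. Put $\kappa=4q\ell/(2q+2\ell+\log_2\gamma)$.*

*There are $C$ and $m_*$, depending only on $d,q,\gamma,\nu,\rho,c_1,c_2,\bar m$, with the following property. For $m\ge m_*$ there is an eigenvector $u$ of $A=C_m(f)$ such that, if the initial error is $u$, then for all $n$*

$$
\|A^\alpha v^{(n)}\|_2\ge\Bigl(1-Cn\bigl[\mu+(N/m)^\kappa\bigr]\Bigr)\|A^\alpha u\|_2,\qquad\alpha=0,\tfrac12,1.\tag{4.2}
$$

*In particular, if $\mu=0$ and $N=o(m)$, the cycle is not optimal in the Euclidean, energy or residual norm.*

*Proof.* Put $\theta=2q+2\ell+\log_2\gamma$. Let $t$ be the least positive integer with $2^{t\theta}\ge(m/N)^{2\ell}$. Then $2^{t\theta}\le2^\theta(m/N)^{2\ell}$, and therefore

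$$
(m/N)^\kappa\le4^{qt}\le4^q(m/N)^\kappa,\qquad 4^{-qt}\le\gamma^t(2^tN/m)^{2\ell}\le2^\theta4^{-qt}.\tag{4.3}
$$

We have $2^t\le2m^{2\ell/\theta}$, $2\ell<\theta$ and $2^L\ge m/\bar m$. Hence $t\le L$ for $m\ge m_*$.

Define $x^*$ as follows.

- For $i\le\ell$, let $x_i^*=\pi-\pi/m$.
- For $\ell<i<d$, let $x_i^*$ be a point of $X_m$ nearest to $x_i^0$.
- Let $x_d^*$ be an odd multiple of $\pi2^{-t}$ in $(0,\pi)$ nearest to $x_d^0$.

Then $x^*\in X_m^d$ and $|x^*-x^0|\le\pi2^{-t}$. Put $u=f(x^*)^{-1/2}u_0(x^*)$.

The last coordinate of $\tau^tx^*$ is $\pi$, so (3.2) gives $R_tAu=0$. It also gives $\sigma_s\le(W_s^2f)(x^*)/\lambda_s$. By (4.1) and Proposition 4.1,

$$
\sigma_0\le C(\mu+4^{-qt}),\qquad\sigma_s\le C(2^sN/m)^{2\ell}\quad(1\le s<t).\tag{4.4}
$$

Summing the geometric series and using (4.3), we obtain $\sigma\le C[\mu+(N/m)^\kappa]$.

Lemma 2.2 now bounds $\langle v^{(n)},u\rangle_A$ from below. This number is the coefficient of $u$ in the eigenvector expansion of $v^{(n)}$, and (4.2) follows. $\square$

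**Remark 4.3** (Gauss–Seidel)**.** For fixed $N$ and large $m$, the theorem covers Gauss–Seidel sweeps in any ordering. The gain of a sweep is $\sum_j(A_s)_{jj}w_j^2\ge0$. The proof uses admissibility only for $s<t$, where $m_s>2N+1$ if $m$ is large. So it suffices to show that $(A_s)_{jj}\ge c\lambda_s$ on these levels.

In one variable, if $\phi$ has Fourier coefficients $\hat\phi_j$ and degree less than $m$, then

$$
C_m(\phi)_{jj}=\hat\phi_0+\hat\phi_{2j-1}+\hat\phi_{2m+1-2j},
$$

and at most one of the last two terms is nonzero. Thus $(A_s)_{jj}$ is the mean of $f_s(y)\prod_ih_i(y_i)$, where each $h_i$ is either $1$ or $1+\cos(ny_i)$ with $1\le n\le2N+1$. These finitely many functionals are positive on the compact set of nonnegative symbols of degree at most $2N+1$ and unit maximum. This gives the required bound.

**Remark 4.4** (The endpoint $\vartheta=2$)**.** For arbitrary projectors, the V-cycle with standard smoothing and $\vartheta=2$ is not optimal either. Every step is a linear map that does not increase the $A$-norm. A step at level $s<t$ moves $u$ by at most $2\sqrt{\sigma_s}$, and the other steps fix $u$. Telescoping and (4.3)–(4.4) give

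$$
\|u-MGM^nu\|_A\le4n\sum_{s<t}\sqrt{\sigma_s}\le Cn\bigl[\sqrt\mu+(N/m)^{\kappa/2}\bigr].
$$

For the tensor product projectors, the full exponent $\kappa$ is obtained in Theorem 5.3.

## 5. The exact rate for tensor product projectors

Let $d\ge2$ and $1\le k\le d$. Let $x^0$ have its first $k$ coordinates equal to $\pi$ and the others equal to $0$, and let $\ell$ and $\kappa$ be as in (1.1). We assume that $f$ has degree at most a fixed $N\ge q+1$, and that for some $\mu\in[0,1]$

$$
c_1\bigl(\mu+|x-x^0|^{2q}\bigr)\le f(x)\le c_2\bigl(\mu+|x-x^0|^{2q}\bigr)\quad\text{on }[0,\pi]^d.\tag{5.1}
$$

Since $\pi\notin X_m$, the matrix $C_m(f)$ is positive definite also for $\mu=0$. In this section and the next, $c$, $C$ and the constants implied by $\asymp$ are positive and independent of $m$, $\mu$ and the level.

We take tensor products of the unilevel projectors of [14, §4], with the sign in $p_0$ dictated by [14, Definition 4.2]:

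$$
\begin{aligned}
p_0(x)&=\prod_{i\le k}\sin^{2q+2}(x_i/2)\prod_{i>k}\cos^{2q}(x_i/2),\\
p_s(x)&=\prod_{i\le k}\cos^{2q+2}(x_i/2)\prod_{i>k}\cos^{2q}(x_i/2),\qquad s\ge1.
\end{aligned}\tag{5.2}
$$

The Strang correction of $p_0$ is discussed in Remark 5.4.

Put $F(\xi)=f(x^0+\xi)$ and $\eta_s=\mu+4^{-qs}$. The function $F$ is even in each variable, and $F(\xi)\asymp\mu+|\xi|^{2q}$ on $[-\pi,\pi]^d$. For scalar $\xi$ let

$$
b_s(\xi)=\prod_{j=0}^{s-1}|\cos(2^{j-1}\xi)|,\qquad\text{so that}\qquad 2^s|\sin(\xi/2)|\,b_s(\xi)=|\sin(2^{s-1}\xi)|.\tag{5.3}
$$

For $\xi\in\mathbb R^d$ let $B_s(\xi)=\prod_ib_s(\xi_i)$.

**Lemma 5.1.** *Let $s\ge0$, and let $\beta$ be a function with $B_s^{2q+2}\le\beta\le B_s^{2q+1}$. Put $g(y)=\sum_{\xi\in\Omega_s(y)}(\beta^2F)(\xi)$. For $y\in[0,\pi]^d$ we have $\beta(2^{-s}y)\asymp1$ and*

$$
\sum_{\xi\in\Omega_s(y)\setminus\{2^{-s}y\}}(\beta^2F)(\xi)\le C\eta_s|y|^{4q+2},\tag{5.4}
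$$

$$
c\,\eta_s|y|^{2q}\le g(y)\le C\eta_s.\tag{5.5}
$$

*Proof.* Write $\xi\in\Omega_s(y)$ as $2^{-s}(y+2\pi j)$ with $j\in\mathbb Z^d$. If $j_i=0$, then (5.3) gives $2/\pi\le b_s(\xi_i)\le1$. This proves the first claim.

If $j_i\ne0$, then $2^s|\sin(\xi_i/2)|\ge|y_i+2\pi j_i|/\pi\ge|j_i|$, so that $b_s(\xi_i)\le y_i/(2|j_i|)$. For $j\ne0$ we also have $F(\xi)\le C\eta_s|j|^{2q}$. Hence

$$
(\beta^2F)(\xi)\le C\eta_s|y|^{4q+2}\prod_{i:\,j_i\ne0}|j_i|^{-2q-2}.
$$

Summing over $j\neq0$ gives (5.4). The term $j=0$ is comparable to $\mu+4^{-qs}|y|^{2q}$, and (5.5) follows. $\square$

We apply the lemma to the projectors (5.2). Let $s\ge1$. In a direction $i\le k$, the factor of $W_s(x^0+\xi)$ is

$$
|\sin(\xi_i/2)|\cos^{2q+2}(\xi_i/2)\prod_{j=1}^{s-1}|\cos(2^{j-1}\xi_i)|^{2q+3}
=2^{-s}|\sin(2^{s-1}\xi_i)|\;b_s(\xi_i)^{2q+1}\prod_{j=1}^{s-1}|\cos(2^{j-1}\xi_i)|.
$$

In a direction $i>k$ it is $b_s(\xi_i)^{2q+1}$. Put $S(y)=\prod_{i\le k}\sin^2(y_i/2)$. Then

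$$
W_s(x^0+\xi)=2^{-sk}S(2^s\xi)^{1/2}\beta_s(\xi),\qquad B_s^{2q+2}\le\beta_s\le B_s^{2q+1},\tag{5.6}
$$

where $\beta_s$ is even and $2\pi$-periodic in each variable.

Since $2^sx^0\equiv0 \bmod 2\pi$, formula (3.3) gives $f_s=4^{-sk}Sg$, with $g$ as in Lemma 5.1 for $\beta=\beta_s$. Evaluating at $(\pi,\dots,\pi)$ and using (5.5), we find $\lambda_s\asymp4^{-sk}\eta_s$. Therefore

$$
c\,S(y)\,|y|^{2q}\le f_s(y)/\lambda_s\le C\,S(y),\qquad s\ge1,\quad y\in[0,\pi]^d.\tag{5.7}
$$

Thus the coarse symbols vanish on the whole faces $y_i=0$, $i\le k$. In one variable such a face is a single point, and $S$ is the extra zero of order two found in [6, 14].

Let $H_s$ be the span of those $u_s(y)$ with $y_i\ne0$ for all $i\le k$. By (3.2), $P_s$ maps $H_s$ into $H_{s+1}$ and $H_s^\perp$ into $H_{s+1}^\perp$. The cycle therefore splits into two independent cycles. By (5.1) and (5.7), every $A_s$ is positive definite on $H_s$.

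**Proposition 5.2.** *Assume (5.1) and (5.2).*

(a) *If $1\le s<L$, $z\in H_s$ and $P_sA_sz=0$, then $\lambda_s\|z\|_2^2\le Cm_s^{2\ell}\|z\|_{A_s}^2$.*

(b) *If $1\le t\le L$, $z\in H_0$ and $R_tAz=0$, then $\lambda_0\|z\|_2^2\le C4^{qt}\|z\|_A^2$.*

*Proof.* (a) Write $z=\sum_yz(y)u_s(y)$. Call $y$ *low* if $|y|<\pi/2$, and *high* otherwise. Each factor of $S(y)$ is at least $m_s^{-2}$. If $y$ is high and $k=d$, one of them is at least $1/2$. Hence (5.7) gives

$$
f_s(y)\ge c\,\lambda_sm_s^{-2\ell}\quad\text{for high }y.\tag{5.8}
$$

Let $y$ be low. For a set $I$ of directions, let $y^I$ be obtained by replacing $y_i$ with $\pi-y_i$ for $i\in I$. The coefficient of $u_{s+1}(2y)$ in $P_sA_sz$ vanishes, which means that

$$
\sum_I\pm(a_sf_s)(y^I)\,z(y^I)=0.
$$

Here points outside the grid are omitted. For $I\ne\emptyset$ the mirror point $y^I$ is high, and (5.7) gives

$$
\frac{(a_sf_s)(y^I)}{(a_sf_s)(y)}\le\frac{C}{|y|^{2q}}\,\frac{(a_sS)(y^I)}{(a_sS)(y)}=\frac{C}{|y|^{2q}}\prod_{i\in I}\tan^{2q+1}(y_i/2)\le C.\tag{5.9}
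$$

The last step uses $\tan(y_i/2)\le\min\{1,|y|\}$.

Therefore $z(y)^2\le C\sum_{I\ne\emptyset}z(y^I)^2$. Different low points have different mirror points, so $\|z\|_2^2\le C\sum_{y\text{ high}}z(y)^2$. Now (5.8) proves (a).

(b) Index the coefficients of $z$ by $\xi$, where $\xi_i=|x_i-x_i^0|$. Note that $\tau^tx=\tau^t\xi$. If $|\xi|\ge\pi2^{-t}$, then $F(\xi)\ge c\eta_t$. These frequencies contribute at most $C\eta_t^{-1}\|z\|_A^2$ to $\|z\|_2^2$.

Let $|\xi|<\pi2^{-t}$ and $y=2^t\xi$. Then $y\in X_{m_t}^d$ and $S(y)>0$. The coefficient of $u_t(y)$ in $R_tAz$ vanishes. By (3.2) and (5.6), after cancelling $2^{-tk}S(y)^{1/2}$, this reads

$$
\sum_{\xi':\ \tau^t\xi'=y}\pm(\beta_tF)(\xi')\,z(\xi')=0.
$$

Up to the signs of their coordinates, the points $\xi'\ne\xi$ in this sum are distinct points of $\Omega_t(y)\setminus\{\xi\}$. Cauchy–Schwarz and (5.4) give

$$
(\beta_tF)(\xi)^2z(\xi)^2\le C\eta_t|y|^{4q+2}\sum_{\xi':\ \tau^t\xi'=y}F(\xi')z(\xi')^2.
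$$

On the other hand, $(\beta_tF)(\xi)\ge c\eta_t|y|^{2q}$. We divide and sum over $\xi$, noting that different $\xi$ give different $y$. Altogether $\|z\|_2^2\le C\eta_t^{-1}\|z\|_A^2$. Since $\eta_t\ge4^{-qt}$ and $\lambda_0\le C$, this proves (b). $\square$

We can now determine the rate of the method.

**Theorem 5.3.** *Let $d\ge2$, assume (5.1), and use the projectors (3.1), (5.2) with standard smoothing. Let $1\le\gamma\le4^q$, and suppose that $\vartheta<2$ if $\gamma>1$. Then, for all sufficiently large $m$ and uniformly in $\mu\in[0,1]$,*

$$
1-\|MGM\|_A\asymp\mu+m^{-\kappa}.
$$

*The least $n$ with $\|MGM^n\|_A\le\frac12$ is of exact order $\min\{m^\kappa,1/\mu\}$. In contrast, the TGM with the same $p_0$ and the same smoothing satisfies $\|TGM\|_A\le1-c$.*

*Proof.* We first bound $\|MGM\|_A$ from above. No step increases the $A$-norm of the error, and the last step applies $I-A/\lambda_0$. Since $f\ge c_1\mu$, this gives $\|MGM\|_A\le1-c\mu$. On $H_0^\perp$ the eigenvalues of $A$ are at least $c_1\pi^{2q}$, so the cycle contracts there by a factor $1-c$.

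On $H_0$ we apply Lemma 2.4, with $t$ chosen as in (4.3) for $N=1$. Proposition 5.2 allows $K=Cm_t^{2\ell}$ and $K_0=C4^{qt}$. The assumption $\gamma\le4^q$ gives $\Gamma\le4^{qt}$. By (4.3),

$$
\gamma^{-t}m_t^{2\ell}\le4^{qt}\le4^qm^\kappa.
$$

Hence $\|MGM\|_A\le1-c(\mu+m^{-\kappa})$.

For the TGM, we use on $H_0$ Lemma 2.3 with $t=0$ and $L=1$. Its hypothesis is Proposition 5.2(b) with $t=1$. The subspace $H_0^\perp$ is treated as before.

It remains to prove that

$$
\|MGM^n\|_A\ge1-Cn(\mu+m^{-\kappa})\quad\text{for all }n\ge1.\tag{5.10}
$$

For $\vartheta<2$ this is Theorem 4.2. Let $\vartheta=2$, and take $t$, $x^*$ and $u$ from the proof of that theorem. We only have to check (2.2) for the pre-smoothing steps. We may assume that $\mu$ is smaller than a fixed constant, since otherwise (5.10) is trivial.

For $s<t$ put $y^*=\tau^sx^*$. The ratio $f_s(y^*)/\lambda_s$ is at most $C(\mu+4^{-qt})$ for $s=0$. For $s\ge1$ it is at most $C(2^t/m)^2$, by (5.7). It is therefore at most $1/2$ for large $m$.

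Expand the residual as $r=\sum_yr(y)u_s(y)$. With $\omega=2/\lambda_s$, (2.1) gives

$$
\delta=\omega\sum_y\bigl(2-\omega f_s(y)\bigr)r(y)^2\ge\omega\,r(y^*)^2.
$$

Since $R_sAu$ is a multiple of $u_s(y^*)$, we obtain

$$
|w^TR_sAu|^2=\omega^2r(y^*)^2\lambda_s\sigma_s\le2\sigma_s\delta.
$$

This is (2.2), and (5.10) follows as in Theorem 4.2. The upper bound and (5.10) together give both assertions on $MGM$. $\square$

**Remark 5.4** (Strang correction)**.** In [14] the projector is made of full rank by giving $p_0$ a small positive value at $0$. Doing so in each direction $i\le k$ changes only the cycle on the spaces $H_s^\perp$. There the last smoothing step already gives a uniform contraction, while the slow vector $u$ lies in $H_0$. Hence Theorem 5.3 remains valid, with the same parameters $\omega$, for any such correction under which the smoothing steps have nonnegative gain.

## 6. V-cycle optimal convergence with an alternating cutting operator

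The obstruction comes from the cutting operator, and it can be removed without leaving the algebra. Define

$$
(\widetilde Tv)_j=(-1)^j\,\frac{v_{2j}-v_{2j-1}}{\sqrt2}.
$$

Equivalently, $\widetilde T=J_{m/2}TJ_m$ with $J_m=\operatorname{diag}((-1)^j)$. Conjugation by $J_m$ is the familiar way of moving the zero of a Toeplitz symbol from $\pi$ to $0$; see [9]. It does not preserve the DCT-III algebra, but applying it on both grids does.

**Lemma 6.1.** *For $x\in X_m$,*

$$
\widetilde Tu^{[m]}(x)=\chi(x)\sin(x/2)\,u^{[m/2]}(|\pi-2x|),
$$

*where $\chi(\pi/2)=\sqrt2$ and $\chi(x)=1$ otherwise.*

*Proof.* We have

$$
\cos((2j-\tfrac12)x)-\cos((2j-\tfrac32)x)=-2\sin(x/2)\sin((2j-1)x),
$$

and $(-1)^{j-1}\sin((2j-1)x)=\cos((j-\frac12)(\pi-2x))$. It remains to normalize. The factor $\chi$ appears because $x=\pi/2$ is sent to the frequency $0$. $\square$

The frequency map now fixes $\pi$, and the multiplier $\sin(x/2)$ vanishes at the mirror point $0$. For $f$ as in (5.1) we use, at every level,

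$$
P_s=\bigl(\widetilde T^{\otimes k}\otimes T^{\otimes(d-k)}\bigr)C_{m_s}(p),\qquad p(x)=\prod_{i\le k}\sin^{2q}(x_i/2)\prod_{i>k}\cos^{2q}(x_i/2).\tag{6.1}
$$

The next result is the counterpart of the theorem of [1] for these projectors.

**Theorem 6.2.** *Assume (5.1), and use the projectors (6.1) with standard smoothing. Then every $A_s$ is a positive definite DCT-III matrix generated by a symbol of bounded degree. Moreover, $\|MGM\|_A\le1-c$, with $c>0$ independent of $m$, $L$ and $\mu$. In particular, the V-cycle is optimal.*

*Proof.* On every level we index the frequencies by $\xi$, where $\xi_i=|x_i-x_i^0|$. For $i\le k$ the map $x_i\mapsto|\pi-2x_i|$ becomes $\xi_i\mapsto\tau\xi_i$. By Lemmas 3.1 and 6.1, $P_s$ sends the basis vector of index $\xi$ to that of index $\tau\xi$, multiplied by

$$
\pm a(\xi)\prod_{i\le k}\chi(\xi_i),\qquad a(\xi)=\prod_{i=1}^d|\cos(\xi_i/2)|^{2q+1}.
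$$

As in Lemma 3.1, it follows that $A_s=C_{m_s}(f_s)$, where the functions $F_s(\xi)=f_s(x^0+\xi)$ satisfy

$$
F_{s+1}(2\xi)=\sum_{\epsilon\in\{0,1\}^d}(a^2F_s)(\xi+\pi\epsilon).
$$

When $\xi_i=\pi/2$ and $i\le k$, the two preimages in direction $i$ coincide, and this is accounted for by $\chi^2=2$. The recursion keeps the degree at most $2N+1$.

Iterating, we see that $F_s$ is the function $g$ of Lemma 5.1 for $\beta=B_s^{2q+1}$. Hence

$$
c|\xi|^{2q}\le F_s(\xi)/\lambda_s\le1\quad\text{on }[0,\pi]^d.
$$

Every grid point has $\xi_1>0$, so $A_s$ is positive definite.

We now repeat the proof of Proposition 5.2(a) in the variable $\xi$, on the whole space and with $S$ replaced by $1$. At high points, $F_s\ge c\lambda_s$. A low point and its mirror points have no coordinate equal to $\pi/2$, so $\chi$ does not enter, and (5.9) holds unchanged. This gives (2.3) for all $0\le s<L$ with $K=C$. Lemma 2.3 with $t=0$ proves the bound.

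All the matrices involved have a bounded number of nonzero entries per row. A V-cycle therefore costs $O(\sum_sm_s^d)=O(m^d)$ operations. $\square$

## 7. Computational costs and conclusions

For $\gamma<2^d$, a cycle with projectors of bounded degree costs $\Theta(m^d)$ operations. Under the assumptions of Theorem 5.3 and with $\mu=0$, halving an arbitrary error then costs $\Theta(m^{d+\kappa})$ operations. For a zero at $(\pi,\dots,\pi)$ the exponents $\kappa$ are as follows.

| | $d=2,\ q=1$ | $d=2,\ q=2$ | $d=3,\ q=1$ | $d=3,\ q=2$ |
|---|---|---|---|---|
| V-cycle | $1$ | $4/3$ | $4/3$ | $2$ |
| W-cycle | $4/5$ | $8/7$ | $8/7$ | $16/9$ |

By Theorem 4.2, no other projector polynomials of bounded degree improve these exponents, as long as the smoothing steps are admissible and bounded in number. If $\mu\ge m^{-\kappa}$, the cycle needs a number of iterations of order $1/\mu$, as does the Richardson iteration on the finest grid alone.

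With the alternating cutting operator the cost is $O(m^d)$, uniformly in $\mu$. In the directions $i\le k$ the projector also has a lower degree than in (5.2), and no Strang correction is needed.

We have not determined whether the exponent in Theorem 4.2 is sharp for $\gamma>4^q$. The lower bound also says nothing about Krylov acceleration of the cycle, or about smoothers that are not admissible with a uniform constant, as may be the case for line relaxation.
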